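# The weighted average score test for a change plane is optimal for every design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a change-plane model, the test for a subgroup with the greatest weighted average power integrates the likelihood over all planes. Liu et al. (2024) proposed a closed-form substitute, the weighted average of squared score test (WAST). We prove that, under any centred Gaussian weight, the substitute loses at most a constant factor in sample size. The constant does not depend on the sample size, on the number of grouping variables, or on their values. One explicit function of the design gives the detection boundary. When no single direction dominates, the log likelihood ratio is asymptotically the WAST statistic, and no power is lost. Every design in general position with enough observations admits a weight for which this holds as the dimension grows. The main tool is a dimension-free exponential inequality for the signs of arbitrarily correlated Gaussian variables.

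*Keywords:* Hanson–Wright inequality; Nonstandard tests; Subgroup detection; Weighted average power

## 1 Introduction

A change-plane model lets an effect differ on the two sides of an unknown hyperplane in the space of $q$ grouping variables. The plane is not identified when the two effects agree. Most tests therefore maximize a score or likelihood ratio over planes (Davies, 1977; Fan et al., 2017). Liu et al. (2024) instead average the squared score against a Gaussian weight. Their statistic has a closed form and does well in simulations with $q$ up to 500, but their theory gives limit laws only for fixed $q$. This paper determines how much power the closed form gives up.

Let $Z_1,\dots,Z_n\in\mathbb R^q$ be fixed nonzero vectors, which may contain an intercept. Put $s_i=s_i(\theta)=2\cdot\mathbf 1(Z_i^{\rm T}\theta\ge0)-1$. The responses are independent, and $Y_i$ has law $P_i^+$ or $P_i^-$ according to the sign $s_i$. These laws are arbitrary and may depend on other covariates. Define
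$$Q_i=\tfrac12(P_i^++P_i^-),\qquad \frac{dP_i^\pm}{dQ_i}=1\pm\ell_i,\qquad a_i=\int\ell_i^2\,dQ_i\in[0,1].$$
Thus $a_i$ measures the information in $Y_i$ about its side of the plane. Observations with $a_i=0$ are discarded.

**Example 1 (Logistic and probit regression).** Let $P_i^\pm$ be Bernoulli with mean $\mu_i\pm c_i$. Then $Q_i$ is Bernoulli with mean $\mu_i$, and
$$\ell_i=\frac{c_i(Y_i-\mu_i)}{\mu_i(1-\mu_i)},\qquad a_i=\frac{c_i^2}{\mu_i(1-\mu_i)}.$$
The residual signs used in quantile regression have the same form.

**Example 2 (Linear regression).** Let $Y_i=\mu_i+c_is_i+\epsilon_i$ with standard normal errors and $c_i=X_i^{\rm T}\beta/2$. This is the usual change-plane model, with half of the subgroup effect absorbed in the baseline $\mu_i$. Here $\ell_i=\tanh\{c_i(Y_i-\mu_i)\}$ and $c_i^2/(1+c_i^2)\le a_i\le c_i^2$.

We test
$$H_0:\ Y\sim Q=\textstyle\bigotimes_iQ_i\qquad\text{versus}\qquad H_1:\ Y\sim P_\theta=\bigotimes_iP_i^{s_i(\theta)}\ \text{ for some }\theta. \tag{1}$$
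Remark 2 relates $Q$ to the parametric null hypothesis. Tests are compared by their power averaged over $\theta\sim w$, where $w=N(0,\Sigma)$.

Andrews and Ploberger (1994) showed that an exponential average is optimal for this criterion. The plain average of squared scores arises from it only as the effect tends to zero. Goeman et al. (2006) proved a similar local property for high-dimensional regression. Such results concern the slope of the power function at the null. They do not bound the sample size needed for a given power, and for general weights the plain average can be arbitrarily inefficient (Remark 3).

Optimality at a fixed power is known under assumptions on the design. See Ingster et al. (2010) and Arias-Castro et al. (2011) for linear regression, and Mukherjee et al. (2015) for binary regression. For the related problem of testing whether a function is a halfspace, about $\sqrt q$ samples suffice under rotation-invariant designs (Balcan et al., 2012; Harms, 2019). That rate fails after a small perturbation of the covariance (Chen et al., 2026). The WAST kernel goes back at least to Escanciano (2006), and the test has been extended to robust and functional regression (arXiv:2408.14036, arXiv:2503.07332). We know of no fixed-power optimality result for it that allows an arbitrary design.

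We prove three such results.

1. For every $n$, $q$, design and $\Sigma$, the WAST is within a constant factor of the best test.
2. If no direction dominates, it is asymptotically equivalent to the best test.
3. A weight based on Tyler's scatter matrix enforces this condition. Under that weight, the sample size needed for a given power varies over designs by a factor of at most $\pi/2$, asymptotically.

Section 2 states the first two results, and Section 3 treats the choice of the weight. Section 4 concludes. The assumptions on the scores are listed in the Appendix, followed by all proofs.

## 2 Test Statistics

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c$ and $C$ without subscripts denote positive absolute constants.

### 2.1 Preliminaries

For positive definite $\Sigma$, let
$$z_i=\frac{\Sigma^{1/2}Z_i}{|\Sigma^{1/2}Z_i|},\qquad G_{ij}=z_i^{\rm T}z_j,\qquad K_{ij}=\frac2\pi\arcsin G_{ij}.$$
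Under $w$, the $s_i$ are the signs of a $N(0,G)$ vector, and $\mathbb E s_is_j=K_{ij}$. The optimal test rejects for large values of
$$L=\int\prod_i\{1+s_i(\theta)\ell_i(Y_i)\}\,w(d\theta).$$

Given scores $\psi_i=\psi_i(Y_i)$, the WAST rejects for large values of
$$T=\sum_{i<j}K_{ij}\psi_i\psi_j. \tag{2}$$
Liu et al. use the kernel $(1+K_{ij})/4$. We drop its constant part, which does not involve the grouping variables. One may take $\psi_i=\ell_i$, or a working score such as $c_i(Y_i-\mu_i)$ in Example 2. A common factor in the scores is irrelevant, so in that example a scalar $\beta$ need not be known.

With $A={\rm diag}(\sqrt{a_i})$, the design enters through
$$\Delta^2=\sum_{i\ne j}a_ia_jG_{ij}^2,\qquad \sigma^2=\sum_{i<j}a_ia_jK_{ij}^2,\qquad \rho=\|AGA\|.$$
Since $(2/\pi)|G_{ij}|\le|K_{ij}|\le|G_{ij}|$,
$$(2/\pi)\Delta\le\sqrt2\,\sigma\le\Delta. \tag{3}$$

### 2.2 The detection boundary of a design

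**Theorem 1.** *Let $G$ be any correlation matrix, possibly singular, and let $a_i\in[0,1]$. Let $s$ and $s'$ be the sign vectors of two independent $N(0,G)$ vectors. If $\|A(G-I)A\|\le c$, then*
$$\mathbb E\prod_{i=1}^n(1+a_is_is_i')\le\exp(C\Delta^2).$$

The left side equals $\mathbb E_QL^2$. It is at least $1+\sigma^2$, so the order $\Delta^2$ cannot be improved.

**Remark 1.** Theorem 1 is an analogue of the Hanson–Wright inequality for signs. The Brascamp–Lieb inequality, in the form of Chen et al. (2015), gives the exponent $\rho\sum_ia_i/2$. That is of order $\Delta^2$ only when the spectrum of $AGA$ is essentially flat and its diagonal does not dominate. The sub-Gaussian bound for signs of Barber and Kolar (2018) depends on the condition number of $G$.

**Theorem 2.** *Fix $\alpha,\gamma\in(0,1)$. The following hold for all $n$, $q$, $Z_1,\dots,Z_n$, $\Sigma$ and $P_i^\pm$.*

*(i) Every level-$\alpha$ test of (1) has weighted average power at most $\alpha+C\Delta$.**(ii) Suppose (A1) holds with constant $\kappa$. There is $C_1=C_1(\alpha,\gamma,\kappa)$ such that the level-$\alpha$ WAST has weighted average power at least $\gamma$ whenever $\Delta\ge C_1$.*

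Taking $r$ independent responses at each design point multiplies $\Delta$ by at least $r$. Hence, if any test has weighted average power $\alpha+\eta$, the WAST reaches $\gamma$ with $\lceil CC_1/\eta\rceil$ times as many observations. The design may be discrete, heavy-tailed, clustered or collinear, and $q$ may exceed $n$.

### 2.3 Asymptotic analysis

Consider any sequence of problems (1). Let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$.

**Theorem 3.** *Suppose that $\rho\to0$, that $\sigma\to\sigma_0\in(0,\infty)$, and that (A2) holds. Then, under $H_0$,*
$$\log L=T-\sigma^2/2+o_p(1),\qquad T/\sigma\Rightarrow N(0,1).$$
*No test of asymptotic level $\alpha$ has limiting weighted average power above $\Phi(\sigma_0-z_\alpha)$. The test $\mathbf 1(T>z_\alpha\sigma)$ has this limiting power uniformly over a set of planes whose weight tends to one. The same holds with estimated scores that satisfy (A3).*

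Liu et al. also test for several planes by adding their kernels. This is optimal too. Let $Y=\sum_{t=1}^Jc_t\circ s_t+\epsilon$, where $J$ is fixed, $\circ$ is the entrywise product and $\epsilon\sim N(0,I)$. The planes have their own designs and independent centred Gaussian weights. Let $\Gamma_t$ have entries $c_{ti}c_{tj}K_{t,ij}$.

**Corollary 1.** *Suppose that $\rho_t\to0$, $\Delta_t=O(1)$ and $\sum_ic_{ti}^4\to0$ for each $t$. Then the weighted mixture of the alternatives is within $o(1)$ of $N(0,I+\sum_t\Gamma_t)$ in total variation. Under $N(0,I)$, its log likelihood ratio is $\sum_t\sum_{i<j}\Gamma_{t,ij}Y_iY_j$, up to a constant and an $o_p(1)$ term.*

### 2.4 Computation of critical value

In Theorem 2, one may use the exact null quantile of $T$ or the Chebyshev bound $\{{\rm Var}_Q(T)/\alpha\}^{1/2}$. In Theorem 3 no resampling is needed. Any estimate of $\sigma$ that is consistent under $H_0$ gives the same limiting level and power, by contiguity.

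## 3 Choice of the Weight

Let $\lambda=\sum_ia_i$ and $n_*=\lambda^2/\sum_ia_i^2$, so that $n_*=n$ when the $a_i$ are equal. The matrix $M=\sum_ia_iz_iz_i^{\rm T}$ has trace $\lambda$ and the same nonzero eigenvalues as $AGA$. Every weight therefore satisfies
$$\Delta^2=\|M\|_F^2-\sum_ia_i^2\ \ge\ \lambda^2\Big(\frac1q-\frac1{n_*}\Big). \tag{4}$$

Suppose that any $q$ of the $Z_i$ are linearly independent and that $\max_ia_i<\lambda/q$. The measure $\lambda^{-1}\sum_ia_i\delta_{Z_i}$ then gives each nonzero proper subspace $V$ mass less than $\dim(V)/q$. Under this condition there is a positive definite $\Sigma_*$ for which $M=(\lambda/q)I$ (Tyler, 1987; Dümbgen and Tyler, 2005; compare Forster, 2002). It is the inverse of Tyler's scatter matrix for that measure.

**Theorem 4.** *Take any such design and the weight $N(0,\Sigma_*)$.*

*(i) This weight minimizes both $\Delta$ and $\rho$ among centred Gaussian weights.*

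*(ii) Suppose $q\to\infty$, $q/n_*\to0$, $\lambda/\sqrt{2q}\to\tau\in(0,\infty)$, and (A2) holds. Then the WAST is asymptotically optimal, with power $\Phi(\sigma-z_\alpha)+o(1)$, where*
$$(2/\pi)\tau-o(1)\le\sigma\le\tau+o(1).$$

*(iii) Let $q\ge5$. For every level-$\alpha$ test there is a plane with $|\sum_ia_is_i|\le\lambda/2$ at which the power is at most $\alpha+C\lambda/\sqrt q+4/q$.*

*(iv) Suppose that, for a fixed $\eta>0$, we have $n_*\ge\pi q/\eta^2$ and $\sum_ia_i|z_i^{\rm T}u|\ge\eta\lambda/\sqrt q$ for all unit vectors $u$. If $\lambda/\sqrt q\to\infty$, the WAST with $\psi_i=\ell_i$ has power tending to one uniformly over all planes.*

In (ii), the lower value is approached when $\max_{i\ne j}|G_{ij}|\to0$. The upper value is approached when the $z_i$ cluster tightly around $q$ orthogonal axes. Part (iii) is a minimax lower bound for each individual design, and part (iv) gives a condition under which its order is attained.

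**Remark 2.** In Example 2, the parametric null law $N(\mu_i,1)$ is within squared Hellinger distance $O(a_i^2)$ of $Q_i$. The same holds in logistic and probit models with bounded linear predictors. The two product laws then differ by $O(\lambda/\sqrt{n_*})$ in total variation. By (4), Theorem 2(i) carries over to the parametric null when $n_*\ge2q$, and Theorem 3 carries over when $q=o(n_*)$.

**Remark 3.** Theorem 2 fails for general weights. In Example 2, take equal $c_i$ and a $\pm1$ design with orthogonal columns and $n\gg q$. Let $w$ be uniform on the signed coordinate vectors. The average statistic is then essentially a $\chi^2_q$ statistic and has trivial power when $\lambda=o(\sqrt q)$. The largest absolute coordinate score succeeds as soon as $\lambda\ge3\log q$.

## 4 Conclusion

The Gaussian weight was introduced because it gives a closed form. It also makes the quadratic term of the integrated likelihood as powerful as the whole likelihood, up to a constant factor in sample size, for every design. The factor tends to one when no direction dominates.

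The results have limits. The criterion is weighted average power, so exceptional planes may be missed outside the setting of Theorem 4(iv). When $\rho/\lambda$ is small, the weight concentrates on nearly balanced splits. Theorem 2 takes the baseline as known, its constants are not optimized, and $C_1$ is not explicit. A vector effect is covered only when its direction is specified. Whether a constant-factor bound holds uniformly in the dimension of an effect of unknown direction remains open.

## Appendix

The scores satisfy $\mathbb E_{Q_i}\psi_i=0$. The following conditions are required only after all scores are multiplied by a common factor.

**(A1)** $\mathbb E_{Q_i}\psi_i^2\le\kappa a_i$ and $\mathbb E_{P_i^+}\psi_i\ge a_i/\kappa$.

**(A2)** $\max_i\mathbb E_{Q_i}\ell_i^4/a_i^2=O(1)$ and $\max_i\mathbb E_{Q_i}(\psi_i-\ell_i)^2/a_i\to0$.

**(A3)** The estimated scores are $\hat\psi_i=\psi_i+\sqrt{a_i}\,e_i$. Under $H_0$, $|e|=O_p(1)$, and $e$ is within distance $o_p(1)$ of a nonrandom subspace of bounded dimension.

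None of these concerns the $Z_i$. The choice $\psi_i=\ell_i$ always satisfies (A1) with $\kappa=1$. The working score of Example 2 satisfies (A1) with $\kappa=4$ if all $|c_i|\le1$, and satisfies (A2) if $\max_i|c_i|\to0$. Condition (A3) holds for least squares residuals with a baseline of fixed dimension. By Taylor expansion, it also holds for canonical generalized linear models with bounded covariates and a root-$n$ consistent baseline estimate of fixed dimension.

## Appendix A Proof of Theorems

Write
$$f=As,\qquad \Gamma=\mathbb Eff^{\rm T}=AKA,\qquad H=\Gamma-A^2,\qquad m_i=\sum_{j\ne i}a_jG_{ij}^2.$$
Then $H$ has zero diagonal, $H\succeq-I$ and $\|H\|_F=\sqrt2\,\sigma$. Also $\sum_ia_im_i=\Delta^2$ and $\max_ia_i\le\rho\le1+\Delta$. The lemmas hold for any unit vectors $z_i$ and any weights $a_i\in[0,1]$.

**Lemma A.1.** *If $x\sim N(0,G)$, then ${\rm Var}\{\sum_i\sqrt{a_i}\,h_i(x_i)\}\le\rho\sum_i{\rm Var}\,h_i(x_i)$. In particular, $\|\Gamma\|\le\rho$ and $\|H\|\le\rho$.*

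**Proof of Lemma A.1.** Expand each $h_i$ in Hermite polynomials. Degree $k\ge1$ contributes a quadratic form with matrix $AG^{\circ k}A$. Entrywise multiplication by a correlation matrix does not increase the operator norm, so this matrix has norm at most $\rho$. Finally, $H$ is a difference of two positive semidefinite matrices of norm at most $\rho$. $\square$

**Lemma A.2.** *Let $P$ be an orthogonal projection with $(I-P)z_k\ne0$ for all $k$, and put $\omega=\sum_ka_k|Pz_k|^2$. Let tildes refer to the normalized vectors $(I-P)z_k$. Then*
$$\tilde\rho\le2(\rho+\omega),\qquad\|\tilde H-H\|_F^2\le C\omega(\rho+\omega).$$

**Proof of Lemma A.2.** Put $\omega_k=|Pz_k|^2$, and call $k$ bad if $\omega_k>1/2$. The bad indices have total weight at most $2\omega$. The others contribute at most $2(I-P)M(I-P)$ to $\tilde M$. This gives the first bound.

For each $k$, we have $\sum_la_l(\tilde K_{kl}-K_{kl})^2\le2(\rho+\tilde\rho)$. So pairs containing a bad index contribute at most $C\omega(\rho+\omega)$. For the other pairs, we claim that
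$$|\tilde K_{kl}-K_{kl}|\le C\{\sqrt{\omega_k\omega_l}+|G_{kl}|(\sqrt{\omega_k}+\sqrt{\omega_l})\}.$$
If $|G_{kl}|\le1/2$, this follows from
$$|\tilde G_{kl}-G_{kl}|\le2\sqrt{\omega_k\omega_l}+2|G_{kl}|\max(\omega_k,\omega_l),$$
because difference quotients of the arcsine with one endpoint in $[-1/2,1/2]$ are bounded. If $|G_{kl}|>1/2$, use that $K_{kl}$ is affine in the angle between the vectors, and that $z_k$ moves by the angle $\arcsin\sqrt{\omega_k}$. Squaring and summing with weights $a_ka_l$ gives $C(\omega^2+\omega\rho)$. $\square$

For a set $S$, write $s_S=\prod_{i\in S}s_i$ and $a_S=\prod_{i\in S}a_i$. Let ${\rm haf}(K_S)$ be the sum, over perfect matchings of $S$, of the products of the matched entries of $K$. Define
$$\delta_k^2=\sum_{|S|=2k}a_S\{\mathbb Es_S-{\rm haf}(K_S)\}^2 .$$

**Lemma A.3.** *We have $\delta_k\le C_k\,\rho(\Delta+\rho)^{k-1}$ and $\delta_2\le C\Delta\rho^{3/4}(\max_im_i)^{1/4}$.*

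**Proof of Lemma A.3.** Let $G(t)=tG+(1-t)I$, whose values of $\rho$ and $\Delta$ do not exceed those of $G$. For $t<1$, Gaussian covariance differentiation (Plackett, 1954) gives
$$\frac d{dt}\mathbb E_ts_S=\sum_{\{i,j\}\subset S}\dot K_{ij}(t)\,\mathbb E_t(s_{S\setminus\{i,j\}}\mid x_i=x_j=0),\qquad|\dot K_{ij}(t)|\le\frac{|G_{ij}|}{\sqrt{1-t^2}}.$$
The derivative of ${\rm haf}\{K_S(t)\}$ is the same sum with ${\rm haf}\{K_{S\setminus\{i,j\}}(t)\}$ in place of the conditional mean. Both functions vanish at $t=0$ and are continuous at $t=1$.

Conditioning projects out a two-dimensional subspace, so Lemma A.2 applies to the remaining indices with $\omega\le2\rho$. Apply the Cauchy–Schwarz inequality over pairs and telescope the products in the hafnians. For $k\ge2$ this gives
$$\delta_k\le C_k\Delta\int_0^1\max_{i,j}\Big\{\tilde\delta_{k-1}+\|\tilde H-H(t)\|_F(\Delta+\rho)^{k-2}\Big\}\frac{dt}{\sqrt{1-t^2}}.$$
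Here tildes refer to the conditioned system, and rows and columns $i,j$ are omitted. By Lemma A.2 and (3), $\tilde\rho$ and $\|\tilde H-H(t)\|_F$ are at most $C\rho$, and $\tilde\Delta\le C(\Delta+\rho)$. Since $\delta_1=0$, induction proves the first bound.

The covariance matrix of $(x_i,x_j)$ is at least $(1-t)I$. Hence $\omega\le(m_i+m_j)/(1-t)$ as well, and so $\omega\le2\{\rho\max_im_i/(1-t)\}^{1/2}$. Insert this in Lemma A.2 with $k=2$, and integrate $(1-t)^{-3/4}$. $\square$

**Lemma A.4.** *Suppose $\Delta\to\infty$. If $N$ is symmetric, $\|N\|_F\le\Delta$ and $\|N\|=o(\Delta)$, then $f^{\rm T}Nf-\mathbb Ef^{\rm T}Nf=o_p(\Delta^2)$.*

**Proof of Lemma A.4.** Any such $N$ satisfies $\|N\Gamma\|_F\le\|N\|_F+\|N\|\Delta=o(\Delta^2)$. Thus $\mathbb E|Nf|^2=o(\Delta^3)$.

Fix $\tau>0$ and let $J=\{i:m_i>\tau\Delta\}$, so that $|f_J|^2\le\Delta/\tau$. Deleting the rows and columns in $J$ changes $f^{\rm T}Nf$ by at most $2|f_J||Nf|+\|N\||f_J|^2$, which has mean $o(\Delta^2)$. Deleting the diagonal changes it by a constant and at most doubles $\|N\|$. After both deletions,
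$${\rm Var}(f^{\rm T}Nf)=2\,{\rm tr}(N\Gamma N\Gamma)+\sum_{i,j,k,l}N_{ij}N_{kl}\,{\rm cum}(f_i,f_j,f_k,f_l).$$

The trace is $o(\Delta^4)$. Since ${\rm cum}(f_i,f_j,f_i,f_l)=-2H_{ij}H_{il}$ for $j,l\ne i$, the terms with a repeated index total at most $8\|N\|^2\Delta^2$ in absolute value. The terms with distinct indices total at most $C\|N\|_F^2\delta_2$, where $\delta_2$ is computed on the complement of $J$. By Lemma A.3 this is at most $C\tau^{1/4}\Delta^4$. Let $\tau\to0$. $\square$

**Lemma A.5.** *If $\Delta\to\infty$, then for every sequence $\epsilon\to0$ we have $\Pr(f^{\rm T}Hf\le\epsilon\Delta^2)\to0$.*

**Proof of Lemma A.5.** We may pass to subsequences. If $\rho/\Delta\to0$, apply Lemma A.4 with $N=H$, noting that $\mathbb Ef^{\rm T}Hf=\|H\|_F^2$. So suppose $\rho\ge d\Delta$ for a fixed $d>0$.

*Step 1: removing the small eigenvalues.* Write $H=H_0+H_1$, where $H_1$ is the part with eigenvalues above $\sqrt\Delta$. Then ${\rm tr}\,H_1\le\Delta^{3/2}$. Since ${\rm tr}(HA^2)=0$,
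$$\mathbb Ef^{\rm T}H_0f=\|H_0\|_F^2-{\rm tr}(H_1A^2)\ge-\Delta^{3/2}.$$
Lemma A.4 now gives
$$f^{\rm T}Hf\ge f^{\rm T}H_1f-o_p(\Delta^2). \tag{A.1}$$

*Step 2: a large component of bounded dimension.* Fix a small $\eta>0$. Let $P$ be the spectral projection of $M$ for eigenvalues at least $\eta\rho$. By Weyl's inequality, its rank $k$ is at most $4/(\eta d)^2$ for large $\Delta$. Write $s_i={\rm sign}(z_i^{\rm T}g)$ with $g\sim N(0,I)$, and put
$$y_i=z_i^{\rm T}Pg,\qquad\omega_i=|Pz_i|^2,\qquad\omega=\sum_ia_i\omega_i\ge\rho,\qquad U=\sum_ia_is_iy_i.$$

If $\omega_i>1-\eta^{1/3}$, then
$$\mathbb E(|y_i|-s_iy_i)=\sqrt{2/\pi}\,(\sqrt{\omega_i}-\omega_i)\le2\eta^{1/3}\omega_i.$$
For the other indices, condition on $Pg$. Their normalized residual vectors have $\tilde\rho\le\eta^{2/3}\rho$. By Lemma A.1, their contribution to $U$ has expected conditional variance at most $\eta^{2/3}\omega^2$. Moreover,
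$$\mathbb E(s_iy_i\mid Pg)\ge|y_i|\{2\Phi(|y_i|)-1\}\ge\tfrac12\min(y_i^2,|y_i|).$$
With the standard normal variables $\hat y_i=y_i/\sqrt{\omega_i}$, it follows that
$$U\ge\tfrac12\sum_ia_i\omega_i\min(\hat y_i^2,1)-R,\qquad\mathbb E|R|\le C\eta^{1/3}\omega.$$

By Markov's inequality, outside an event of probability $C\eta^{1/12}$ the following three statements hold:

- the indices with $|\hat y_i|\ge\eta^{1/12}$ carry at least half of $\omega$;
- $|R|\le\eta^{1/6}\omega/8$;
- $|Ay|^2\le\eta^{-1/6}\omega$.

In that case $U\ge\eta^{1/6}\omega/8$. The vector $Ay$ lies in a fixed $k$-dimensional subspace of $\mathbb R^n$. If $P_1$ projects onto it, then
$$|P_1f|^2\ge U^2/|Ay|^2\ge\eta^{1/2}d\Delta/64.$$

*Step 3: conclusion.* Let $P_2$ be the spectral projection of $H$ for eigenvalues above $\tau\Delta$. Then $\mathbb E|P_1(I-P_2)f|^2\le k(\tau\Delta+1)$. Choose $\tau$ small in terms of $\eta$ and $d$. For large $\Delta$, with probability at least $1-C\eta^{1/12}$,
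$$f^{\rm T}H_1f\ge\tau\Delta|P_2f|^2\ge\tau\eta^{1/2}d\Delta^2/256.$$
Combine this with (A.1) and let $\eta\to0$. $\square$

**Proof of Theorem 1.** Conditional $L^p$ norms are used here as in the stochastic proofs of hypercontractivity (Neveu, 1976) and of the Brascamp–Lieb inequality (Lehec, 2014). The additional idea is to reveal the Gaussian vector by spectral layers, which leads to identity (A.3).

*Step 1: the layers.* Set $\varepsilon=e^{-20}/16$ and assume $\|A(G-I)A\|\le\varepsilon^2$. Put
$$b_i=\min(a_i,\varepsilon),\qquad B_{ij}=\sqrt{b_ib_j}\,G_{ij},\qquad R=\|B\|\le\varepsilon+\varepsilon^2.$$
Considering $a_i\le\varepsilon$ and $a_i>\varepsilon$ separately, we get
$$(a_i/b_i)(R-b_i)\le2\varepsilon,\qquad(a_i/b_i)R\le2. \tag{A.2}$$

For $0\le t\le R$, let $\Pi_t$ be the spectral projection of $B$ for eigenvalues above $R-t$. Then
$$\int_0^R\Pi_t\,dt=B,\qquad2\int_0^R(R-t)\Pi_t\,dt=B^2.$$
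The diagonal entry $\pi_i(t)=(\Pi_t)_{ii}$ is nondecreasing, lies in $[0,1]$, and has integral $b_i$. Consequently
$$V_i:=\sum_{j\ne i}B_{ij}^2=(B^2)_{ii}-b_i^2=2\iint_{0<r<t<R}\pi_i(r)\{1-\pi_i(t)\}\,dr\,dt. \tag{A.3}$$

Let $W,W'$ be independent standard Brownian motions in $\mathbb R^n$, and define
$$y_i(t)=b_i^{-1/2}\Big(\Big[\int_0^t\Pi_r\,dW_r\Big]_i,\ \Big[\int_0^t\Pi_r\,dW'_r\Big]_i\Big)\in\mathbb R^2.$$
At time $R$, the two coordinates form independent $N(0,G)$ vectors. The variance still to be revealed in each coordinate of $y_i$ is $v_i(t)=b_i^{-1}\int_t^R\pi_i$, which is positive for $t<R$.

*Step 2: the exponents.* Define $t_i$ by $v_i(t_i)=1/2$, and let $p_i=1/\pi_i(t_i)$. For $t\le t_i$ we have $1-\pi_i(t)\ge(p_i-1)\pi_i(t)$. Restricting (A.3) to $t\le t_i$ therefore gives
$$p_i-1\le4V_i/b_i^2. \tag{A.4}$$

Let $F_i(y)=1+a_i\,{\rm sign}(y^{(1)})\,{\rm sign}(y^{(2)})$. With $\zeta\sim N(0,I_2)$, put
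$$u_i(t,y)=p_i^{-1}\log\mathbb EF_i\big(y+\sqrt{v_i(t)}\,\zeta\big)^{p_i}.$$
We suppress the index $i$ in the next estimates. Writing $\nabla^2$ for the Laplacian, the heat equation gives
$$\partial_tu+\frac{\pi(t)}{2b}\big(\nabla^2u+p|\nabla u|^2\big)=0. \tag{A.5}$$
We also claim that
$$u(0,0)\le(p-1)a^2,\qquad|\nabla u(t,y)|\le4a|y|\quad(t\le t_i). \tag{A.6}$$

For $p\le2$, the first claim follows from Jensen's inequality $\mathbb EF^p\le(\mathbb EF^2)^{p-1}$. For $p\ge2$, it follows from $\mathbb EF^p\le\cosh(pa)$.

For the second claim, $e^{pu}$ is a constant multiple of $1+\tilde a\,h_1h_2$, where
$$h_j=2\Phi(y^{(j)}/\sqrt v)-1,\qquad\tilde a=\tanh(p\,{\rm artanh}\,a)\le\min(1,pa).$$
Use $1+\tilde ah_1h_2\ge1-|h_1|$, the bound $|h_2|\le\min(1,|y^{(2)}|/\sqrt v)$, and $\phi(x)/\{1-\Phi(x)\}\le1+x$ for $x\ge0$. They give $|\partial_1u|\le a(|y^{(1)}|+|y^{(2)}|)/v$. The same holds for $\partial_2u$, and $v\ge1/2$ for $t\le t_i$. This proves (A.6).

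*Step 3: a supermartingale.* Let $k_i(t)=0$ for $t\ge t_i$. For $t<t_i$, let $k_i$ be the continuous solution of
$$-k_i'=8\frac{a_i^2}{b_i}(1-\pi_i)+10\frac{a_i}{b_i}k_i.$$
By (A.2) and $\int_0^R(1-\pi_i)=R-b_i$,
$$0\le k_i(t)\le8e^{20}\frac{a_i^2}{b_i}\int_t^R(1-\pi_i)\le a_i. \tag{A.7}$$

Put $\Psi_t=\sum_i\{u_i(t,y_i(t))+k_i(t)|y_i(t)|^2\}$. Apply Itô's formula, using (A.5) and $\Pi_t\preceq I$. The drift of $e^{\Psi_t}$, divided by $e^{\Psi_t}$, is at most
$$\sum_i\left\{\frac{|\nabla u_i+2k_iy_i|^2-p_i\pi_i|\nabla u_i|^2}{2b_i}+k_i'|y_i|^2\right\}+\sum_i\frac{2k_i\pi_i}{b_i}.$$
Each term in braces is nonpositive. For $t>t_i$, this is because $k_i=0$ and $p_i\pi_i\ge1$. For $t<t_i$, the bounds (A.6), (A.7) and $p_i\ge1$ show that the fraction is at most
$$\frac{16a_i^2(1-\pi_i)+20a_ik_i}{2b_i}\,|y_i|^2=-k_i'|y_i|^2.$$

Hence $\exp(\Psi_t-\int_0^t\sum_i2k_i\pi_i/b_i)$ is a nonnegative local supermartingale on $[0,R)$. As $t\uparrow R$, $e^{\Psi_t}$ tends almost surely to $\prod_iF_i(y_i(R))$. Fatou's lemma, with (A.3), (A.4), (A.6) and (A.7), yields
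$$\log\mathbb E\prod_iF_i\le\sum_i\Big\{(p_i-1)a_i^2+\int_0^R\frac{2k_i\pi_i}{b_i}\Big\}\le(4+8e^{20})\sum_i\frac{a_i^2}{b_i^2}V_i.$$
Finally, $a_i/b_i\le1/\varepsilon$ and $\sum_iV_i\le\Delta^2$. $\square$

**Proof of Theorem 2.** (i) A test $\varphi$ has weighted average power $\mathbb E_Q\varphi L\le\alpha+(\mathbb E_QL^2-1)^{1/2}$. For small $\Delta$, apply Theorem 1, using $\|A(G-I)A\|\le\Delta$. For other $\Delta$, the claim is trivial once $C$ is large.

(ii) It suffices to show that the power tends to one along every sequence of problems with $\Delta\to\infty$. Let $d_i=\mathbb E_{P_i^+}\psi_i$. Then $a_i/\kappa\le d_i\le\sqrt\kappa\,a_i$, by (A1) and the Cauchy–Schwarz inequality. Under $P_\theta$, write $\psi_i=s_id_i+\eta_i$. The $\eta_i$ are independent and centred, with variances at most $2\kappa a_i$, and
$$T=\sum_{i<j}K_{ij}d_id_js_is_j+\sum_i\eta_i\sum_{j\ne i}K_{ij}d_js_j+\sum_{i<j}K_{ij}\eta_i\eta_j. \tag{A.8}$$

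Apply Lemma A.5 with the weights $d_i/\sqrt\kappa$. The first term exceeds $\Delta^{7/4}$ with probability tending to one. For these weights $\mathbb E|Hf|^2\le\rho\|H\|_F^2=O(\Delta^3)$, so the second term is $O_p(\Delta^{3/2})$. The third term is $O_p(\Delta)$. The critical value is at most $\kappa\Delta/\sqrt\alpha$, by Chebyshev's inequality. $\square$

**Proof of Theorem 3.** Take $\psi_i=\ell_i$ first. By symmetry, $\mathbb E_QL^2=\sum_{k\ge0}W_k$, where $W_k=\sum_{|S|=2k}a_S(\mathbb Es_S)^2$. Theorem 1 with weights $2a_i$ shows that $\sum_k4^kW_k$ is bounded. Lemma A.3 shows that $\delta_k\to0$ for each $k$.

The density of $N(0,I+H)$ relative to $N(0,I)$ has coefficient ${\rm haf}(H_S)$ on the monomial $\prod_{i\in S}x_i$. Its squared norm is $\det(I-H^2)^{-1/2}$. Bessel's inequality and $\|H\|\to0$ now give
$$\limsup\mathbb E_QL^2\le\lim\det(I-H^2)^{-1/2}=e^{\sigma_0^2}. \tag{A.9}$$

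We use the following central limit theorem (de Jong, 1987). Take a quadratic form with zero diagonal in independent standardized variables with bounded fourth moments. It is asymptotically normal if the operator norm of its matrix is negligible relative to the Frobenius norm. Thus $T\Rightarrow N(0,\sigma_0^2)$ under $Q$.

Under the alternative, use (A.8) with $d_i=a_i$.

- The first term is $\sigma^2+o_p(1)$, by Lemma A.4 with weights $a_i/\rho$.
- The second has mean square at most $2\rho\|H\|_F^2\to0$.
- By (A2), ${\rm Var}(\eta_i)/a_i\to1$ uniformly. So the third converges to $N(0,\sigma_0^2)$ uniformly in $\theta$.

Hence $T\Rightarrow N(\sigma_0^2,\sigma_0^2)$ uniformly outside a set of planes of weight $o(1)$.

Let $N\sim N(0,\sigma_0^2)$. For bounded continuous $h$, expanding the square and using (A.9) and these two limits gives
$$\limsup\mathbb E_Q\{L-h(T)\}^2\le\mathbb E\{e^{N-\sigma_0^2/2}-h(N)\}^2.$$
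Taking truncated exponentials for $h$ proves the expansion of $\log L$.

For any test $\varphi$ and $r>0$, we have $\mathbb E_Q\varphi L\le r\,\mathbb E_Q\varphi+\mathbb E_Q(L-r)_+$. Take $r=\exp(\sigma_0z_\alpha-\sigma_0^2/2)$. Since $L$ is uniformly integrable by (A.9), the limiting power is at most $\Phi(\sigma_0-z_\alpha)$.

Replacing $\ell_i$ by $\psi_i$ changes $T$ by $o(1)$ in $L^2(Q)$, by (A2). Replacing $\psi_i$ by $\hat\psi_i$ adds $e^{\rm T}H\xi+e^{\rm T}He/2$, where $\xi_i=\psi_i/\sqrt{a_i}$. Here $|H\xi|=O_p(1)$, and the projection of $H\xi$ on the subspace in (A3) has norm $O_p(\rho)$. So this change is $o_p(1)$ too. By (A.9), the mixture is contiguous to $Q$, and both changes are negligible under it. $\square$

**Proof of Corollary 1.** Consider one plane and omit its index. The $\chi^2$ divergence of $Q$ from $N(0,I)$ is $\prod_i\cosh(c_i^2)-1\to0$. So, by Theorem 3, the mixture has log density $T-\sigma^2/2+o_p(1)$ relative to $N(0,I)$, with $\psi_i=c_iY_i$. Along subsequences with $\sigma\to0$, this follows from Theorem 1 instead.

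For any $\Gamma\succeq0$ with $\|\Gamma\|\to0$ and $\|\Gamma\|_F=O(1)$, the log density of $N(0,I+\Gamma)$ relative to $N(0,I)$ is
$$\tfrac12(Y^{\rm T}\Gamma Y-{\rm tr}\,\Gamma)-\tfrac14\|\Gamma\|_F^2+o_p(1).$$
The diagonal of $\Gamma_t$ is negligible, so the two expansions agree. Both densities are uniformly integrable, so the total variation distance tends to zero.

Convolution does not increase total variation. We can therefore replace the planes one at a time by independent $N(0,\Gamma_t)$ vectors. The last display, applied to $\sum_t\Gamma_t$, finishes the proof. $\square$

**Proof of Theorem 4.** Since $M=(\lambda/q)I$, equality holds in (4) and in $\rho\ge\lambda/q$. This proves (i). Part (ii) follows from (3) and from Theorem 3 along subsequences.

For (iii), Lemma A.1 gives ${\rm Var}(\sum_ia_is_i)\le\lambda^2/q$. The planes with $|\sum_ia_is_i|>\lambda/2$ therefore have weight at most $4/q$. Now apply Theorem 2(i).

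For (iv), note that $K\succeq(2/\pi)G$. Testing against the unit vector in the direction $\Sigma_*^{-1/2}\theta$ gives, for every plane,
$$f^{\rm T}\Gamma f\ge\frac2\pi\Big|\sum_ia_is_iz_i\Big|^2\ge\frac{2\eta^2\lambda^2}{\pi q}\ge2\sum_ia_i^2.$$
Hence $\mathbb E_\theta T\ge f^{\rm T}\Gamma f/4$. By (A.8),
$${\rm Var}_\theta T\le C(|Hf|^2+\Delta^2)\le C(\rho\,f^{\rm T}\Gamma f+\Delta^2).$$
Since $\rho=\lambda/q$ and $\Delta\le\lambda/\sqrt q$, Chebyshev's inequality completes the proof. $\square$
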